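# THE PRICE OF GENERALIZED SMOOTHNESS IN NONCONVEX MINIMAX OPTIMIZATION: A THRESHOLD AT 4/3 AND AN EXPONENTIAL SEPARATION FROM MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized smoothness lets the Hessian of an objective grow with its gradient, as in $\|\nabla^2f\|\le l_0+l_1\|\nabla f\|^\alpha$. In nonconvex minimization this relaxation is free for every $\alpha\le2$: accurate stationary points cost no more than when $l_1=0$. We show that this fails in nonconvex-strongly-concave minimax optimization, and we determine the gradient complexity for every $\alpha$. Up to logarithmic factors, the relaxation is free exactly when $\alpha\le4/3$. For $4/3<\alpha<2$ it adds a cost of order $\Delta^{\alpha/(4-2\alpha)}$, where $\Delta$ is the initial gap. At $\alpha=2$ it adds $e^{\Theta(\Delta)}$, although minimization remains linear in $\Delta$. For $\alpha>2$ no dimension-free bound exists. The lower bounds hold for all randomized algorithms, even from a well-conditioned starting point. One gradient-based algorithm attains all the upper bounds. It also finds second-order stationary points in $\tilde{\mathcal O}(\epsilon^{-1.75}\log n)$ queries, with no restriction on the growth of the third derivative.

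## 1 INTRODUCTION

Adversarial training, robust learning and domain adaptation lead to the problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^d}f(x,y),\tag{1}$$

where $f$ is $\mu$-strongly concave in $y$ and may be nonconvex in $x$. The goal is a point where $\Phi(x)=\max_yf(x,y)$ has gradient norm at most $\epsilon$. If $\nabla f$ is $l_0$-Lipschitz, this takes $\tilde\Theta(\sqrt{\kappa_0}\,l_0\Delta\epsilon^{-2})$ gradient queries, where $\kappa_0=l_0/\mu$ and $\Delta$ bounds $\Phi(x_0)-\inf\Phi$ (Lin et al., 2020; Zhang et al., 2021; Wu et al., 2026).

Many objectives have no global Lipschitz constant. Xian et al. (2024) therefore studied (1) under generalized smoothness. The ANCGDA paper (Anonymous, 2024), which is our starting point, went on to second-order stationary points and asked whether minimax methods can be as efficient as minimization methods in this setting. Both works obtain the classical exponent of $\epsilon$, with constants that depend on the largest gradient the method might meet. They give no lower bound, so it has been unclear whether that dependence is necessary.

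**Contributions.**

- We prove lower bounds that separate minimax optimization from minimization under the same smoothness condition. The separation begins above $\alpha=4/3$ and is exponential at $\alpha=2$, the growth rate of a logarithmic barrier.
- We give a matching algorithm, the Leveled Proximal method (LP). For $\alpha\le4/3$, which includes $(l_0,l_1)$-smoothness, it attains the optimal rate of the Lipschitz class with constant $l_0$, up to logarithms.
- We extend LP to second-order stationary points. The leading term then involves only the smoothness constants at points of small gradient.

Table 1: Gradient complexity under the conditions of Theorem 4.2. Here $\bar\Delta$ is the normalized gap. Minimization takes $\mathcal O(l_0\Delta\epsilon^{-2})$ queries in each of the first three rows (Tyurin, 2025).

| Growth exponent | Minimax complexity (this work) |
|---|---|
| $0\le\alpha\le4/3$ | $\tilde\Theta\big(\sqrt{\kappa_0}\,l_0\Delta\epsilon^{-2}\big)$ |
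| $4/3<\alpha<2$ | $\tilde\Theta\big(\sqrt{\kappa_0}\,(l_0\Delta\epsilon^{-2}+\bar\Delta^{\alpha/(4-2\alpha)})\big)$ |
| $\alpha=2$ | $\tilde\Theta\big(\sqrt{\kappa_0}\,(l_0\Delta\epsilon^{-2}+e^{\Theta(\bar\Delta)})\big)$ |
| $\alpha>2$ | no dimension-free bound |

## 2 RELATED WORK

**Nonconvex minimax optimization.** The optimal methods for Lipschitz gradients solve a sequence of proximal subproblems (Lin et al., 2020; Zhang et al., 2021), and LP follows this scheme. Lower bounds for restricted algorithm classes are due to Zhang et al. (2021) and Li et al. (2021). Wu et al. (2026) extended them to all randomized algorithms.

With a Lipschitz Hessian, Yang et al. (2023) find second-order stationary points in $\tilde{\mathcal O}(\kappa^{7/4}\epsilon^{-7/4})$ gradient queries. Zhou et al. (2026) showed that the Moreau envelope of $\Phi$ has Hessian Lipschitz constant $\mathcal O(\kappa^{3/2}\rho)$. Our second-order step localizes their estimate. It combines it with the standard alternation of negative-curvature steps and regularized steps (Carmon et al., 2018), using Chebyshev polynomials as in Allen-Zhu & Li (2018).

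**Generalized smoothness.** Zhang et al. (2020) introduced $(l_0,l_1)$-smoothness. Li et al. (2023) allowed general growth functions and bounded gradients through function gaps, an idea we apply to a dual function. Tyurin (2025) proved the minimization bound in Table 1. For minimax and bilevel problems, upper bounds appear in Xian et al. (2024), Hao et al. (2024), Anonymous (2024) and Gao & Liu (2026). They leave the following question: *what does generalized smoothness cost in problem (1), and is the cost the same as in minimization?*

Our hard instance contains a bilinear chain of the kind used by Ouyang & Xu (2021) and Zhang et al. (2021), hidden by random rotations as in Carmon et al. (2020). It also uses a nonquadratic version of the saddle envelope (Attouch & Wets, 1983; Grimmer et al., 2023). The new step is to connect a very stiff chain to well-conditioned starting and stationary points while keeping the growth condition valid everywhere.

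## 3 PRELIMINARIES

Write $u=(x,y)$ and $y^*(x)=\arg\max_yf(x,y)$, so that $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$. Norms are Euclidean or operator norms. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are universal.

**Definition 3.1** *Let $\ell:[0,\infty)\to[\mu,\infty)$ be continuous and nondecreasing. A differentiable $f$ is $\ell$-smooth if, at every $u$,*
$$\limsup_{u'\to u}\frac{\|\nabla f(u')-\nabla f(u)\|}{\|u'-u\|}\le\ell(\|\nabla f(u)\|).$$

For $f\in C^2$ this says $\|\nabla^2f\|\le\ell(\|\nabla f\|)$. Throughout, $\ell$ equals a constant $l_0$ on an interval $[0,b]$ with $b>0$. This can be arranged by at most doubling $\ell$. In particular, $l_0+l_1g^\alpha$ with $l_1=l_0b^{-\alpha}$ is within a factor of two of

$$\ell_\alpha(g)=l_0\max\{1,(g/b)^\alpha\}.\tag{2}$$

Define
$$\kappa(g)=\frac{\ell(g)}\mu,\qquad\mathcal E(g)=\int_0^g\frac{s\,ds}{\ell(s)},\qquad G(\Delta)=\sup\{g:\mathcal E(g)\le\Delta\}.$$
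Informally, $\mathcal E(g)$ is the change in value needed to build up a gradient of size $g$. Since $\ell$ is nondecreasing, $\mathcal E(\lambda g)\le\lambda^2\mathcal E(g)$ for $\lambda\ge1$.

Remark: Anonymous (2024) states the joint condition but works with a blockwise version, in which $\|\nabla_yf\|$ alone controls the variation of $\nabla_yf$. The two are described there as equivalent. The blockwise condition implies the joint one, so our upper bounds cover it, but the converse fails. For example, $f=e^{2x}-e^x\cosh y-y^2/2$ satisfies $\|\nabla^2f\|\lesssim1+\|\nabla f\|$. On the line $y=0$, however, $\nabla_yf$ vanishes and $\nabla^2_{yy}f$ is unbounded. Our lower bounds concern the joint condition.

**Definition 3.2** *For $g>0$, a point $u$ is $g$-admissible if $\|\nabla f(u)\|\le g$ and $\|\nabla_yf(u)\|\le g/\kappa(32g)$.*

**Definition 3.3** *A point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|\le\epsilon$. It is $(\epsilon,\gamma)$-second-order stationary if also $\nabla^2\Phi(x)\succeq-\gamma I$.*

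## 4 THEORETICAL ANALYSIS

### 4.1 MAIN CHALLENGES

At gradient size $g$, the curvature of $\Phi$ can reach $\ell(g)^2/\mu$. This is superquadratic as soon as $\alpha>1$, so the guarantees for gradient descent do not apply to $\Phi$. A proximal step avoids this curvature. However, it may move $y$ about $\sqrt{\kappa(g)}$ times farther than the radius $g/\ell(g)$ on which smoothness is guaranteed.

Once that movement is controlled, a step costs about $\sqrt{\kappa(g)}$ queries and gains $g^2/\ell(g)$ in value. The cost per unit of progress is therefore $\ell(g)^{3/2}/(\sqrt\mu\,g^2)$. This ratio grows with $g$ exactly when $\alpha>4/3$.

For the lower bound, rescaling a known hard instance does not work. Definition 3.1 requires a small Hessian wherever the joint gradient is small. The stiff coupling must be switched on after the start and off before the solution, without creating a nearly stationary point in between.

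### 4.2 ALGORITHM DESIGN

LP maintains a level $g$ and a $g$-admissible point. It takes a proximal step tuned to that level and then raises or lowers the level. Let $c_0=10^{-7}$.

**Algorithm 1: Leveled Proximal method (LP)**

1. **Input:** a $g_0$-admissible point $u_0$. Set $u=u_0$ and $g=g_0$.
2. **While** $g>\epsilon/2$:
   - Set $u\leftarrow\mathrm{Prox}(u,\,g,\,c_0/\kappa(128g))$.
   - If $\|\nabla f(u)\|\le g/4$, set $g\leftarrow g/4$. Otherwise set $g\leftarrow4g$.
3. **Output:** the $x$-part of $u$.

**Algorithm 2: $\mathrm{Prox}((z,y),g,\zeta)$**

1. Set $L=\ell(32g)$, $\theta=\sqrt{\mu/(2L)}$, $J=\lceil C\log(2L/(\mu\zeta))\rceil$ and $v=y$.
2. Let $\hat x(w)$ be the result of $J$ iterations of $x\leftarrow z-\nabla_xf(x,w)/(2L)$, started at $z$.
3. **Repeat** $\lceil J/\theta\rceil$ times:
$$w=\frac{y+\theta v}{1+\theta},\quad\xi=\nabla_yf(\hat x(w),w),\quad y\leftarrow w+\frac{\xi}{2L},\quad v\leftarrow(1-\theta)v+\theta\Big(w+\frac\xi\mu\Big).$$
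4. **Output:** $(\hat x(y),y)$.

### 4.3 MAIN RESULTS

**Assumption 4.1**

1. *$f$ is $\ell$-smooth and $\mu$-strongly concave in $y$.*
2. *$\Phi(x_0)-\inf\Phi\le\Delta$.*
3. *The start $u_0=(x_0,y_0)$ is $g_0$-admissible for a given $g_0$ with $\mathcal E(g_0)\le\Delta$.*

The third item says that $y_0$ is nearly a best response and that the initial gradient is within the gap budget. Some control of $y_0$ is necessary even for Lipschitz gradients (Wu et al., 2026, Theorem 3.6).

Let $T$ be the least number of gradient queries with which a randomized algorithm finds an $\epsilon$-stationary point with probability at least $2/3$, on every such instance in every dimension.

**Theorem 4.2** *Let $\ell=\ell_\alpha$ and $\bar\Delta=l_0\Delta/b^2$. Suppose $\kappa_0\ge C$, $\bar\Delta\ge C$ and $\epsilon\le cb/\log\kappa_0$. Then*
$$T=\begin{cases}\tilde\Theta\big(\sqrt{\kappa_0}\,(l_0\Delta\epsilon^{-2}+\bar\Delta^{\alpha/(4-2\alpha)})\big),&0\le\alpha<2,\\[2pt]\tilde\Theta\big(\sqrt{\kappa_0}\,(l_0\Delta\epsilon^{-2}+e^{\Theta(\bar\Delta)})\big),&\alpha=2,\\[2pt]\infty,&\alpha>2.\end{cases}$$
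*All constants depend only on $\alpha$, and the tilde hides a factor of at most $\log^2(\kappa_0\bar\Delta)$. For $\alpha\le4/3$ the first term dominates.*

This follows from two results for general growth functions.

**Theorem 4.3** *Under Assumption 4.1, if $G(C\Delta)<\infty$, then LP returns an $\epsilon$-stationary point after $\mathcal O(\Delta W(\epsilon))$ gradient queries, where*
$$W(\epsilon)=\sup_{\epsilon\le g\le G(C\Delta)}\frac{\ell(g)}{g^2}\sqrt{\kappa(g)}\,\log^2(2\kappa(g)).$$

**Theorem 4.4** *Suppose $\ell(g)/g^{4/3}$ is nondecreasing on $[b,\infty)$, $\kappa_0\ge C$ and $\epsilon\le cb$. For every finite $G\ge b$ with $\mathcal E(G)\le c\Delta$,*
$$T\ge c\sqrt{\kappa(G)}.$$
*This remains true if function values are available. The hard instances are $C^3$, have dimension $\mathcal O(\kappa(G)^2)$, and satisfy $y_0=y^*(x_0)$ and $\|\nabla f(u_0)\|\le Cb$. For $\ell=\ell_\alpha$ they also satisfy*
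$$\|\nabla^3f\|\le C\,(l_0^2/b)\max\{1,\|\nabla f\|/b\}^{\max\{3,\,2\alpha-1\}}.\tag{3}$$

The additive costs in these two theorems match beyond power laws. Under the monotonicity condition of Theorem 4.4, any $b\le G\le G'$ satisfy
$$(\mathcal E(G')-\mathcal E(G))\frac{\ell(G)^{3/2}}{G^2}\le\int_G^{G'}\frac{\sqrt{\ell(s)}}s\,ds\le\frac32\sqrt{\ell(G')}.$$
Taking $\mathcal E(G')=2\mathcal E(G)$ turns Theorem 4.3 into $\sqrt{\kappa_0}\,l_0\Delta\epsilon^{-2}+\sqrt{\kappa(G(2C\Delta))}$, up to logarithms. Thus the price of generalized smoothness is the square root of the largest condition number that the gap can pay for.

**Theorem 4.5** *Let Assumption 4.1 hold with $\Delta\ge b^2/l_0$ and $G(C\Delta)<\infty$. Suppose $f\in C^2$ and $\nabla^2f$ is $\rho$-Lipschitz on every convex subset of $\{\|\nabla f\|\le b\}$. Put $\bar\rho=8\kappa_0^{3/2}\rho$ and let $\epsilon\le c\min\{l_0^2/\bar\rho,\ \bar\rho b^2/(\kappa_0l_0)^2\}$. With probability at least $1-\delta$, a variant of LP returns an $(\epsilon,\sqrt{\bar\rho\epsilon})$-second-order stationary point after*
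$$\mathcal O\Big(\frac{\kappa_0^{7/8}l_0^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}\log^2\frac b\epsilon\,\log\frac{nl_0\Delta}{\delta\epsilon^2}+\Delta W(b/4)\Big)$$
*gradient queries.*

Every second-order growth condition supplies such a $\rho$, however fast it grows. By (3), the superlinear and exponential costs of Theorem 4.2 are also necessary for this task when $\rho\ge Cl_0^2/b$.

### 4.4 PROOF SKETCH

#### 4.4.1 CONTROL OF THE PROXIMAL STEP

The dual function of a local proximal problem is globally concave, so its superlevel sets are connected. The dual gap bounds the joint gradient locally, and connectedness carries this bound across the whole region that $y$ must traverse.

**Lemma 4.6** *Let $(z,y_0)$ be $g$-admissible, and put $L=\ell(32g)$ and $\kappa=L/\mu$. There is a point $u^+=(x^+,y^*(x^+))$ such that*
$$\nabla\Phi(x^+)=2L(z-x^+),\qquad\|\nabla\Phi(x^+)\|\le3g,\qquad\Psi(z):=\Phi(x^+)+\frac{\|\nabla\Phi(x^+)\|^2}{4L}\le\Phi(z).$$
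*For $0<\zeta\le1/\kappa$, Algorithm 2 uses $\mathcal O(\sqrt\kappa\log^2(2\kappa/\zeta))$ queries and returns $\hat u$ with*
$$\|\hat u-u^+\|\le\zeta g/L,\qquad\|\nabla f(\hat u)-\nabla f(u^+)\|\le\zeta g,\qquad\Phi(\hat x)\le\Phi(x^+)+5\zeta g^2/L.$$

The potential $\Phi(x)+c_0\mathcal E(32g)$ then decreases at every iteration. This bounds both the level and the total cost (Appendix B).

#### 4.4.2 A HIDDEN EXIT

**Lemma 4.7** *For every even $m\ge2$, there are a fixed vector $a$ and a random triple $(D,v,\bar y)$, in dimension $\mathcal O(m^4)$, with*
$$\|D\|\le2,\quad Dv=0,\quad\|v\|=1,\quad a-v=D^\top\bar y,\quad\|a-v\|^2=\tfrac12,\quad\|\bar y\|\le m.$$
*The first column of $D$ is zero and the first entry of $a$ is $1/\sqrt2$. Consider any algorithm making at most $m/4$ queries $(x,y)\mapsto(Dx,D^\top y)$. With probability at least $0.9$, all its primal queries and its output satisfy $\langle v,x\rangle\le0.95\|x\|$.*

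We place every stationary point inside a narrow cone around $v$. Outside the cone, the coupling $\langle y,Dx\rangle$ is strengthened gradually. There the objective decreases along a vector field that leaves the coupling term unchanged, which keeps the gradient large for every $y$.

Inside the cone, a saddle envelope smooths the coupling away. The envelope changes at a rate controlled by its own gradient, so this transition creates no stiff stationary point either. Both transitions cost $\mathcal O(\mathcal E(G))$ in value (Appendix C).

## 5 CONCLUSION

Generalized smoothness is free in minimax optimization up to the exponent $4/3$, against $2$ in minimization, and at $2$ the two problems are exponentially separated. We have not determined the constant in the exponent or the exact logarithmic factors, and we prove no lower bound for the leading term of Theorem 4.5. It is also open how far the price falls if the third derivative grows more slowly than in (3).

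## A TECHNICAL LEMMAS

**Lemma A.1** *The gradient of an $\ell$-smooth $f$ is $\ell(g')$-Lipschitz on every convex set where $\|\nabla f\|\le g'$. If $\|\nabla f(u)\|\le g<g'$, then $\|\nabla f\|\le g'$ within distance $(g'-g)/\ell(g')$ of $u$.*

Proof. Integrating Definition 3.1 along segments gives the first claim. For the second, let $u'$ be the first point on a ray from $u$ where the gradient norm reaches $g'$. The first claim gives $g'-g\le\ell(g')\|u'-u\|$. ∎

**Lemma A.2** *Let $h$ be $\mu$-strongly convex on $\mathbb R^d$, with minimum value $0$ at $y^\circ$ and $h(y_0)\le\Pi/2$. Let $M\ge\mu$, $\theta=\sqrt{\mu/M}$ and $\varrho=\sqrt{\Pi/M}$. Suppose $\nabla h$ exists and is $M$-Lipschitz on the $6\varrho$-neighborhood of $\{h\le\Pi\}$. Starting from $y=v=y_0$, iterate*
$$w=\frac{y+\theta v}{1+\theta},\qquad y^+=w-\frac\xi M,\qquad v^+=(1-\theta)v+\theta\Big(w-\frac\xi\mu\Big),$$
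*where $\|\xi-\nabla h(w)\|\le\tau\sqrt{\mu\Pi}/2$ and $\tau\le1$. Then every $w$ and $y$ lies in that neighborhood, and*
$$\|y_k-y^\circ\|\le\big((1-\theta/2)^k+\tau\big)\sqrt{2\Pi/\mu}.$$

Proof. If $h(y)\le\Pi$, then $\|\nabla h(y)\|^2\le2Mh(y)$. Otherwise a descent step of length $\sqrt{2h(y)/M}$ would make $h$ negative.

Let $V=h(y)+\frac\mu2\|v-y^\circ\|^2$. Initially $V\le\Pi$. Whenever $V\le\Pi$, we have $\|w-y\|\le\theta\|v-y\|\le2\varrho$ and $\|\nabla h(w)\|/M\le(\sqrt2+2)\varrho$. Hence the exact step, with $\xi=\nabla h(w)$, stays in the neighborhood. For that step,
$$\begin{aligned}
h(y^+)&\le h(w)-\|\xi\|^2/(2M),\\
h(w)&\le(1-\theta)\big(h(y)+\langle\xi,w-y\rangle\big)+\theta\big(\langle\xi,w-y^\circ\rangle-\tfrac\mu2\|w-y^\circ\|^2\big),\\
\tfrac\mu2\|v^+-y^\circ\|^2&\le\tfrac\mu2\big((1-\theta)\|v-y^\circ\|^2+\theta\|w-y^\circ\|^2\big)-\theta\langle\xi,(1-\theta)v+\theta w-y^\circ\rangle+\|\xi\|^2/(2M).
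\end{aligned}$$
When these are added, the inner products cancel by the choice of $w$, which gives $V^+\le(1-\theta)V$.

An error $e$ in $\xi$ increases each of $\sqrt{h(y^+)}$ and $\sqrt{\mu/2}\,\|v^+-y^\circ\|$ by at most $\|e\|/\sqrt{2M}$. Therefore
$$\sqrt{V^+}\le(1-\theta/2)\sqrt V+\tau\theta\sqrt\Pi/2.$$
This preserves $V\le\Pi$, and iterating it proves the claim. ∎

## B PROOF OF THEOREM 4.3

### B.1 PROOF OF LEMMA 4.6

Put $r=g/L$ and let $X$ be the closed ball of radius $12r$ around $z$. Define
$$q(y)=\min_{x\in X}\big\{f(x,y)+L\|x-z\|^2\big\}.$$
This function is $\mu$-strongly concave on all of $\mathbb R^d$, and $q\le\Phi(z)$.

Call $y$ *tame* if $\|\nabla f(z,y)\|\le11g$. For tame $y$, Lemma A.1 shows that $\nabla f$ is $L$-Lipschitz within $21r$ of $(z,y)$. The function in braces is then $L$-strongly convex and $3L$-smooth on $X$. A gradient step in $x$, and separately one in $y$, give
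$$q(y)\le f(z,y)-\frac{\|\nabla_xf(z,y)\|^2}{6L},\qquad f(z,y)\le\Phi(z)-\frac{\|\nabla_yf(z,y)\|^2}{2L}.$$
Thus every tame $y$ satisfies
$$\|\nabla f(z,y)\|^2\le6L\,(\Phi(z)-q(y)).\tag{4}$$

Strong convexity, strong concavity and admissibility give
$$q(y_0)\ge f(z,y_0)-\frac{g^2}{2L}\ge\Phi(z)-\frac{g^2}L.\tag{5}$$
The convex set $Y=\{q\ge\Phi(z)-3g^2/L\}$ therefore contains the tame point $y_0$. By (4), the continuous function $\|\nabla f(z,\cdot)\|$ takes no value in $(5g,11g]$ on $Y$. Since $Y$ is connected, this function is at most $5g$ throughout $Y$.

Let $Y'$ be the $6r$-neighborhood of $Y$. Its points are tame, and $\|\nabla f\|\le23g$ on $X\times Y'$. For $y\in Y'$, the map $x\mapsto z-\nabla_xf(x,y)/(2L)$ is a $\frac12$-contraction of $X$ into its interior. Its fixed point $x(y)$ is the minimizer defining $q(y)$, and it is $1$-Lipschitz in $y$. By Danskin's theorem, $\nabla q(y)=\nabla_yf(x(y),y)$, which is $2L$-Lipschitz on $Y'$.

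Let $y^+$ maximize $q$ and put $x^+=x(y^+)$. Then $\nabla_yf(x^+,y^+)=0$, so $y^+=y^*(x^+)$ and $\nabla\Phi(x^+)=2L(z-x^+)$. Also $\Psi(z)=q(y^+)\le\Phi(z)$. Strong convexity and (5) give
$$\tfrac L2\|x^+-z\|^2\le f(z,y^+)-q(y^+)\le g^2/L,$$
so $\|\nabla\Phi(x^+)\|\le3g$.

Apply Lemma A.2 to $q(y^+)-q$ with $M=2L$ and $\Pi=2g^2/L$, so that $\varrho=r$. The gradient error in Algorithm 2 is at most $12g\,2^{-J}$. The choice of $J$ therefore gives $\|\hat u-u^+\|\le\zeta r$, and Lemma A.1 gives the gradient estimate. Finally,
$$\Phi(\hat x)\le f(\hat u)+\frac{\|\nabla_yf(\hat u)\|^2}{2\mu}\le\Phi(x^+)+4g\zeta r+\frac{\zeta^2g^2}{2\mu}\le\Phi(x^+)+\frac{5\zeta g^2}L.\qquad∎$$

### B.2 THE POTENTIAL ARGUMENT

By Lemma 4.6, each new point is admissible at its new level. Let
$$\mathcal P=\Phi(x)-\inf\Phi+c_0\mathcal E(32g).$$
Initially $\mathcal P\le2\Delta$. Consider an iteration at level $g$, with $L=\ell(32g)$.

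- If the level falls, $\Phi$ rises by at most $5c_0g^2/L$, while $\mathcal E(32g)-\mathcal E(8g)\ge480g^2/L$.
- If the level rises, then $\|\nabla\Phi(x^+)\|\ge g/5$. So $\Phi$ falls by at least $(1/100-5c_0)g^2/L$, while $\mathcal E(128g)-\mathcal E(32g)\le8192g^2/L$.

In both cases $\mathcal P$ falls by at least $c_0g^2/L$. It follows that $\mathcal E(128g)\le16\mathcal E(32g)\le32\Delta/c_0$ throughout. Hence $128g\in[\epsilon,G(C\Delta)]$ at every iteration.

The iteration costs $\mathcal O(\sqrt{\kappa(128g)}\log^2(2\kappa(128g)))$ queries, which is $\mathcal O(W(\epsilon))$ times the decrease of $\mathcal P$. Summing gives the stated bound. At termination, admissibility gives $\|y-y^*(x)\|\le g/\ell(32g)$. Lemma A.1 then yields $\|\nabla\Phi(x)\|\le2g\le\epsilon$. ∎

## C PROOF OF THEOREM 4.4

### C.1 PROOF OF LEMMA 4.7

Let $N=10^5m^3$, $x=(x^0,x^1,\dots,x^{2m})\in\mathbb R\times(\mathbb R^N)^{2m}$ and $y\in(\mathbb R^N)^{2m-1}$. Take $O_i=I$ for $i<m$, and let $O_m,\dots,O_{2m-1}$ be independent Haar orthogonal matrices. Fix a unit vector $e_1$ and set $e_{i+1}=O_ie_i$. For $1\le i<2m$, define
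$$(Dx)^i=x^{i+1}-O_ix^i,\qquad\bar y^i=-\frac{\min\{i,2m-i\}}{2\sqrt m}\,e_{i+1}.$$
Also define
$$v=\Big(\frac1{\sqrt2},\frac{e_1}{2\sqrt m},\dots,\frac{e_{2m}}{2\sqrt m}\Big),\qquad a=\Big(\frac1{\sqrt2},\frac{e_1}{\sqrt m},\dots,\frac{e_m}{\sqrt m},0,\dots,0\Big).$$
The algebraic claims follow by substitution. The vector $a$ is fixed because $e_1=\dots=e_m$.

Fix the algorithm's random seed. Split each query into a forward round, which reveals all $O_jx^j$, and a backward round, which reveals all $O_j^\top y^j$. There are at most $m/2$ rounds.

After $k$ rounds, each $O_j$ with $j\ge m$ is known on a subspace $A_j^k$ of dimension at most $k$. Let $P_j^k$ project onto it. Given the history $\mathcal H_k$, the $O_j$ are independent, and each maps $(A_j^k)^\perp$ onto $(O_jA_j^k)^\perp$ by a uniformly random isometry. This holds by induction, because given the past each new answer depends on only one matrix.

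Let $z_j^k=\mathbb E[e_j\mid\mathcal H_k]$ and $\tau=1/(N-m)$. Then $z_{j+1}^k=O_jP_j^kz_j^k$. The conditional covariance of $e_{j+1}$ is block diagonal:

- On $O_jA_j^k$, it is an isometric copy of a compression of the covariance of $e_j$.
- On the complement, it is a multiple of the identity, at most $\tau I$.

Since $e_m$ is deterministic, induction on $j$ gives $\operatorname{Cov}(e_j\mid\mathcal H_k)\preceq\tau I$.

Put $o_j^k=\mathbb E\|P_j^ke_j\|^2$, so that $\mathbb E\|z_{j+1}^k\|^2\le o_j^k$. In a forward round, $A_j^{k+1}$ is determined by $\mathcal H_k$. Projecting $e_j$ onto it gives $o_j^{k+1}\le o_{j-1}^k+m\tau$ for $j>m$. In a backward round, $O_jA_j^{k+1}$ is determined by $\mathcal H_k$. Projecting $e_{j+1}$ onto it gives $o_j^{k+1}\le o_j^k+m\tau$. Since $o_j^0=0$, we obtain
$$o_j^k\le km\tau\qquad\text{for }j\ge m+k.$$

Consequently $\mathbb E\langle e_j,\xi\rangle^2\le m^2\tau$ for $j>3m/2$ and any unit vector $\xi$ determined by the history. Let $v'$ be the part of $v$ on these blocks. For each nonzero query or output $x$, Cauchy–Schwarz gives $\mathbb E[\langle v',x\rangle^2/\|x\|^2]\le m^2\tau/8$.

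By Markov's inequality and a union bound over at most $m$ points, with probability at least $0.9$ all of them satisfy $|\langle v',x\rangle|\le0.01\|x\|$. Since $\|v-v'\|=\sqrt{7/8}<0.94$, the lemma follows. ∎

### C.2 THE HARD FUNCTION

**Lemma C.1** *Let $R\ge1$, and let $\gamma:[1,\infty)\to(0,1]$ be nonincreasing and constant on $[R,\infty)$. Suppose $\gamma(1)=1$, $r^3\gamma(r)$ is nondecreasing, and $\mu_0:=m^{-2}\le\gamma(R)/R$. Put $\mathcal I=1+\int_1^R\gamma$. For each triple in Lemma 4.7 there is a $C^3$ function $F$, with primal function $\Phi_F$, such that:*

*(a) $F$ is $c\mu_0$-strongly concave in $y$, and $\Phi_F\ge-C\mathcal I$.*

*(b) At a fixed point $u_0$, we have $\nabla_yF=0$, $\|\nabla F\|\le C\gamma(R)$ and $\Phi_F(x_0)\le C\mathcal I$.*

*(c) Every point has a scale $r\in[1,R]$ such that either $r=R$ or $\gamma(r)\le C\|\nabla F\|$, and*
$$\|\nabla^2F\|\le C\frac{\gamma(r)}r\Big(1+\frac{\|\nabla F\|}{\gamma(r)}\Big)^{4/3},\qquad\|\nabla^3F\|\le C\frac{\gamma(r)}{r^2}\Big(1+\frac{\|\nabla F\|}{\gamma(r)}\Big)^3.$$

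*(d) Where $\langle v,x\rangle\le0.95\|x\|$, we have $\|\nabla_xF\|\ge c\gamma(R)$. There $F$ and $\nabla F$ are given by fixed formulas in $x$, $y$, $Dx$ and $D^\top y$.*

Proof. Average $\gamma(\lambda r)$ against a fixed smooth density supported in $\lambda\in(1,2)$, and renormalize at $r=1$. This changes $\gamma$ by a factor of at most $8$, and keeps it nonincreasing and constant on $[R,\infty)$. We may thus assume that $\gamma$ is smooth, with $|\gamma^{(j)}(r)|\lesssim\gamma(r)/r^j$ for $j\le3$ and $\mu_0\lesssim\gamma(R)/R$. Note that $R\gamma(R)\le\mathcal I$ and $\langle a,v\rangle=1$.

Fix two smooth monotone functions. The function $\chi$ equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. The function $\pi$ equals $1$ on $(-\infty,0]$, and $\pi(s)=s$ for $s\ge2$. Put
$$\eta=0.95,\qquad\nu=\sqrt{1+\|x\|^2},\qquad t=\langle a,x\rangle,\qquad\sigma=\langle v,x\rangle-\eta\nu.$$
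We define $F$ on $\{\sigma<2\}$ and on $\{\sigma>1\}$ by formulas that agree on the overlap.

**Step 1: switching the coupling on.** Define the following functions of $t$:
$$r=\pi(-t),\qquad\omega=\pi(t+4),\qquad w=r\omega,\qquad g=\gamma(r),\qquad L=g/r.$$
Let $\phi'=-g\,(1+C_0\chi(t))$ with $\phi(1)=-1$, where $C_0$ is chosen below. Put $s=\nu/w$ and $H(s)=\eta s+(s-2)_+^4$. On $\{\sigma<2\}$ set
$$F=h(x)+L(t)\langle y,Dx\rangle-\frac{\mu_0}2\|y\|^2,\qquad h(x)=\phi(t)+gwH(s).\tag{6}$$
Here $w\asymp1+|t|$, $w\ge r$ and $s\gtrsim1$. Each function $\varphi\in\{r,\omega,w,g,L,-\phi'\}$ satisfies $|\varphi^{(j)}|\lesssim\varphi/w^j$ for $j\le3$.

**Step 2: the gradient of (6) is large.** Let $\lambda=L'/L=g'/g-r'/r$, so that $0\le g'/g\le\lambda\lesssim1/w$. Consider differentiation along the vector field
$$X=v-\lambda(x-tv).$$
It satisfies $\|X\|\lesssim s$, $Xt=1$ and $X(LDx)=0$. Hence $XF=Xh$ for every $y$.

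Direct computation gives $X\nu=-\lambda\nu+\mathcal O(1)$. Therefore
$$X(g\nu)\le Cg,\qquad Xs=-(g'/g+\omega'/\omega)\,s+\mathcal O(1/w).$$
With $\beta=(s-2)_+\le s$, it follows that
$$X(gw\beta^4)\le g\beta^4(\omega r'-3r\omega')+Cg\beta^3\le-g\beta^4+Cg\beta^3.$$
The last inequality uses $r'=-1$ for $t\le-2$ and $\omega'=1$ for $t\ge-2$. These constants do not depend on $C_0$. A large $C_0$ therefore gives $Xh\le-g(1+\beta^4/2)$ for $t\le0$.

For $t\ge0$ we have $g=1$, $X=v$, $w=t+4$ and $Xs\le(1-s)/w$. These give $Xh\le-(1-\eta)-3\beta^4$. In both cases $XF\le-cgs^4$, so
$$\|\nabla_xF\|\gtrsim gs^3.\tag{7}$$
Together with (6), this proves (d).

**Step 3: higher derivatives of (6).** Let $\Gamma=\|\nabla F\|$ and $q=LD^\top y$. The vector $\nabla_xF$ equals $q+gH'(s)x/\nu$ plus a multiple of $a$. The matrix $I-av^\top$ annihilates $a$ and fixes $q$. Applying it and using (7) gives $\|q\|\lesssim\Gamma+gs^3\lesssim\Gamma$.

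Since $\|\nabla^js\|\lesssim s/w^j$, we have $\|\nabla^jh\|\lesssim gw^{1-j}s^4$ for $1\le j\le3$. For $j=2,3$, the $j$th derivative of the coupling is bounded by a constant times
$$|L^{(j)}\langle y,Dx\rangle|+|L^{(j-1)}|\,(\|D^\top y\|+\|Dx\|)+|L^{(j-2)}|\lesssim w^{1-j}\Gamma s+Lw^{2-j}s.$$
By (7), $s\lesssim(\Gamma/g)^{1/3}$, so all these terms are $\lesssim gr^{1-j}(\Gamma/g)^{4/3}$. The last term of (6) contributes $\mu_0\lesssim\gamma(R)/R$ to the Hessian. This proves (c) on $\{\sigma<2\}$, with scale $\min\{r,R\}$.

**Step 4: values of (6).** Take $x_0=(-2\sqrt2R,0,\dots,0)$ and $y_0=0$. Then $\sigma<0$, $Dx_0=0$, $t=-2R$ and $s\lesssim1$. So $\nabla F(u_0)=(\nabla h(x_0),0)$ has norm $\lesssim\gamma(R)$, and $\Phi_F(x_0)=h(x_0)\lesssim\mathcal I$. This is (b).

If $t\le1$, then $F(x,0)\ge-1$. If $t\ge1$, then $F(x,\bar y)\ge-\sigma-\frac12$. Thus (a) holds on $\{\sigma<2\}$.

Suppose now that $\sigma\ge1$. Then $\nu\ge20$, and the component of $x$ orthogonal to $v$ has norm at most $0.32\nu$. Hence $t\ge0.7\nu$ and $s<2$, and (6) reduces to
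$$F=-\sigma+Q(u),\qquad Q(x,y)=\langle y-\bar y,Dx\rangle-\frac{\mu_0}2\|y\|^2.\tag{8}$$

**Step 5: switching the coupling off.** Treat $\sigma>1$ as a parameter and define
$$\bar r=\frac{(1+R)\,\pi(\sigma-2)}{R+\pi(\sigma-2)},\qquad\bar g=\gamma(\bar r),\qquad\psi'=-\bar g\,\chi(\sigma/R-2),\qquad\psi(2)=-2.$$
Then $\bar r\asymp\min\{\sigma,R\}$ and $\inf\psi\ge-C\mathcal I$. For $1\le j\le3$ we have $|\bar r^{(j)}|\lesssim\bar r^{1-j}$ and $|\psi^{(j)}|\lesssim\bar g\bar r^{1-j}$. For $p=(p_x,p_y)$ let
$$k(\sigma,\xi)=(1-\chi(\sigma-2))\,\bar r\bar g\,\big[(1+\|\xi\|^2/\bar g^2)^{2/3}-1\big],\qquad K(\sigma,p)=k(\sigma,p_x)-k(\sigma,p_y).$$
Put $S=1+\|p\|/\bar g$. For $i+j\le3$,
$$\|\partial_\sigma^i\nabla_p^jK\|\lesssim\bar r^{1-i}\,\bar g^{1-j}\,S^{(4/3-j)_+}.\tag{9}$$
Write $\nabla_p^2K=JP$ with $J=\operatorname{diag}(I,-I)$. Then $0\preceq P\preceq C(\bar r/\bar g)I$. For $\sigma\ge3$ we also have $P\succeq c(\bar r/\bar g)S^{-2/3}I$.

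Let $U(\sigma,u)$ be the stationary value, over $(u',p)$, of
$$\mathcal L=Q(u')+\langle p,u-u'\rangle-K(\sigma,p).$$
The stationarity equations are $p=\nabla Q(u')$ and $u=u'+\nabla_pK(\sigma,p)$. Their linearization is
$$\dot p=\nabla^2Q\,\dot u',\qquad e:=\dot u-\dot\sigma\,\partial_\sigma\nabla_pK=\dot u'+JP\dot p,$$
and it implies
$$\langle J\dot p,e\rangle=\mu_0\|\dot y'\|^2+\dot p^\top P\dot p.\tag{10}$$

If $e=0$, then (10) forces $P\dot p=0$ and hence $\dot u'=0$. So $u'\mapsto u'+\nabla_pK(\sigma,\nabla Q(u'))$ has an invertible Jacobian. This map is proper, because $\nabla_pK$ grows sublinearly. By Hadamard's global inverse function theorem it is a diffeomorphism. Thus $U$ is well defined and smooth, with $\nabla_uU=p$ and $\partial_\sigma U=-\partial_\sigma K$.

On $\{\sigma>1\}$ set
$$F(u)=\psi(\sigma(x))+U(\sigma(x),u).\tag{11}$$
For $\sigma\le2$ we have $K=0$ and $\psi=-\sigma$, so (11) agrees with (8).

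**Step 6: property (a) for (11).** Take $\dot\sigma=0$ and $\dot u=(0,\dot y)$. The left side of (10) is then $-\dot y^\top\nabla^2_{yy}F\,\dot y$. Since $\dot y=\dot y'-(P\dot p)_y$, Cauchy–Schwarz gives
$$\|\dot y\|^2\le(\mu_0^{-1}+\|P\|)\,\big(\mu_0\|\dot y'\|^2+\dot p^\top P\dot p\big).$$
Strong concavity follows from $\|P\|\lesssim R/\gamma(R)\lesssim\mu_0^{-1}$.

At the maximizing $y$ we have $p_y=0$. So $y'$ maximizes $Q(x',\cdot)$, and $Q(u')\ge Q(x',\bar y)\ge-\frac12$. The rest of $\mathcal L$ equals $\langle p_x,\nabla_\xi k(\sigma,p_x)\rangle-k(\sigma,p_x)$, which is nonnegative by convexity. Hence $\Phi_F\ge\psi-\frac12\ge-C\mathcal I$.

**Step 7: the gradient of (11).** We have $\nabla F=p+A\nabla\sigma$, where $A=\psi'-\partial_\sigma K$. The vector $p_x=D^\top(y'-\bar y)$ is orthogonal to $v$, while $\langle v,\nabla_x\sigma\rangle\ge1-\eta$. Therefore
$$|A|+\|p\|\lesssim\|\nabla F\|.\tag{12}$$
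Suppose $\sigma\le2R$, so that $\psi'=-\bar g$. If $\|p\|\le\bar g$, then (9) and $\partial_\sigma K(\sigma,0)=0$ give $|\partial_\sigma K|\lesssim\|p\|$. So $\bar g\lesssim|A|+\|p\|\lesssim\|\nabla F\|$, which also holds trivially when $\|p\|>\bar g$. We assign these points the scale $\min\{\bar r,R\}$. If $\sigma>2R$, then $\bar r\asymp R$, and we assign the scale $R$.

**Step 8: higher derivatives of (11).** Let $(\dot\sigma,\dot u)$ be a unit direction. By (9), $\|e\|\lesssim S^{1/3}$. By (10), $\dot p^\top P\dot p\le\|\dot p\|\|e\|$. We claim that
$$\|\dot p\|\lesssim(\bar g/\bar r)\,S.\tag{13}$$
For $\sigma\ge3$ this follows from the lower bound on $P$. For $\sigma\le3$ we have $\bar r\asymp\bar g\asymp1$ and $\|P\|\lesssim1$. Then $\|\dot p\|\le3\|\dot u'\|\lesssim\|e\|+\sqrt{\|\dot p\|\|e\|}$, so $\|\dot p\|\lesssim\|e\|$.

The second derivative of $U$ in this direction is $\langle\dot p,e\rangle-\dot\sigma^2\partial_\sigma^2K$. By (9) and (13), its size is $\lesssim(\bar g/\bar r)S^{4/3}$.

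That second derivative also equals $\nabla^2\mathcal L[\xi,\xi]$ with $\xi=(\dot\sigma,\dot u,\dot u',\dot p)$. When we differentiate it once more, the terms in $(\ddot u',\ddot p)$ vanish by the linearized equations. Since $Q$ is quadratic, the third derivative of $U$ is $-\nabla^3K[(\dot\sigma,\dot p)]^3$. By (9) and (13), its size is $\lesssim\bar g\bar r^{-2}S^3$.

Finally, $|A|\lesssim\bar gS^{4/3}$ and $\|\nabla^j\sigma\|\lesssim\nu^{1-j}\lesssim\bar r^{1-j}$. The chain rule therefore gives the same two bounds for $F$. With (12), this proves (c). ∎

### C.3 RESCALING

The function $\mathsf r(g)=g/\ell(g)$ is strictly decreasing on $[b,\infty)$. Let $R=\mathsf r(b)/\mathsf r(G)$. For $r\in[1,R]$, define $\gamma(r)$ by $\mathsf r(G\gamma(r))=r\,\mathsf r(G)$, and set $\gamma=b/G$ beyond $R$. Since $g\,\mathsf r(g)^3$ is nonincreasing, $r^3\gamma(r)$ is nondecreasing. Moreover,
$$\ell(G\gamma(r))=\ell(G)\,\gamma(r)/r\qquad(1\le r\le R).\tag{14}$$

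Let $m$ be the largest even integer with $m^2\le c'\kappa(G)$, for a small universal $c'$. If $\kappa_0$ is large enough, then $m\ge2$ and $m^{-2}\le l_0/\ell(G)=\gamma(R)/R$. Take $F$ from Lemma C.1 and let $C_1\ge1$ be the constant in (c). Define
$$f(u)=C_1G\varrho\,F(u/\varrho),\qquad\varrho=3C_1^2\,\mathsf r(G).$$
Then $\nabla f=C_1G\nabla F$ and $\nabla^2f=\frac{\ell(G)}{3C_1}\nabla^2F$. By (a), $f$ is $\mu$-strongly concave in $y$ when $c'$ is small.

At a point of scale $r$, put $g=G\gamma(r)$ and $\Gamma=\max\{b,\|\nabla f\|\}$. Property (c) gives $b\le g\le\Gamma$. Together with (14) and the monotonicity of $\ell(g)/g^{4/3}$, it yields
$$\|\nabla^2f\|\le\tfrac13\,\ell(g)\,(2\Gamma/g)^{4/3}\le\ell(\Gamma)=\ell(\|\nabla f\|).$$
In the same way $\|\nabla^3f\|\lesssim\ell(g)^2g^{-4}\Gamma^3$, which implies (3).

By (a), (b) and integration by parts, the initial gap is at most a constant times
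$$G\,\mathsf r(G)\,\mathcal I=b\,\mathsf r(b)+\int_b^G\mathsf r(g)\,dg\le2\mathcal E(G).$$
The rescaled start is an exact best response with gradient norm at most $g_0=Cb$, and $\mathcal E(g_0)\le C^2\mathcal E(G)$. So Assumption 4.1 holds whenever $\mathcal E(G)\le c\Delta$.

Take any algorithm making at most $m/4$ queries, and answer them using the rescaled formula (6) everywhere. Each answer needs one query to $(D,D^\top)$. By Lemma 4.7, with probability at least $0.9$ all queries and the output lie in the region of (d). On this event the run coincides with the run on $f$, and the output has $\|\nabla\Phi\|\gtrsim G\gamma(R)=b$. For $\epsilon\le cb$, the algorithm therefore fails with probability at least $0.9$ on some instance. ∎

## D PROOF OF THEOREM 4.2

For $\ell=\ell_\alpha$ and large $\bar\Delta$, integration gives
$$G(\Delta)/b\asymp\bar\Delta^{1/(2-\alpha)}\ \ (\alpha<2),\qquad G(\Delta)/b=e^{\bar\Delta-1/2}\ \ (\alpha=2),\qquad G(\Delta)=\infty\ \ (\alpha>2).$$

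In Theorem 4.3, the levels $g\le b$ contribute $\mathcal O(\sqrt{\kappa_0}\,l_0\Delta\epsilon^{-2}\log^2\kappa_0)$. A level $g=\lambda b$ with $\lambda\ge1$ contributes
$$\sqrt{\kappa_0}\,\bar\Delta\,\lambda^{3\alpha/2-2}\log^2(2\kappa_0\lambda^\alpha).$$
Maximizing over $\lambda\le G(C\Delta)/b$ gives the upper bounds. For $\alpha>4/3$, Theorem 4.4 gives the second term of each lower bound, and it gives $T=\infty$ for $\alpha>2$. For $\alpha\le4/3$, the second term is dominated because $\bar\Delta\le l_0\Delta\epsilon^{-2}$.

For the first term we use Wu et al. (2026, Theorem 3.4), with zero noise and zero initial dual residual. It concerns functions with $l_0$-Lipschitz gradient that are $\mu$-strongly concave in $y$, have gap at most $\Delta'$, and satisfy $\nabla_yf(u_0)=0$. It states that if $\kappa_0\ge C$ and $l_0\Delta'\ge C\epsilon^2$, every randomized algorithm needs $\Omega(\sqrt{\kappa_0}\,l_0\Delta'\epsilon^{-2})$ gradient queries to succeed on this class with probability $2/3$.

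These functions are $\ell_\alpha$-smooth, so only the initial gradient needs attention. Take $\Delta'=\Delta/16$ and $g_0=\sqrt{l_0\Delta}$, so that $\mathcal E(g_0)\le\Delta$. Since $\nabla\Phi$ is $2\kappa_0l_0$-Lipschitz, $\|\nabla f(u_0)\|\le\sqrt{\kappa_0}\,g_0$.

Apply Lemma 4.6 with the constant growth function $l_0$, at level $\sqrt{\kappa_0}\,g_0$, and with $\zeta=c\,(\mu/\ell_\alpha(32g_0))^2$. We have $\|\nabla\Phi(x^+)\|^2\le4l_0\Delta'=g_0^2/4$, so the output is a start that satisfies Assumption 4.1. This step costs $\mathcal O(\sqrt{\kappa_0}\log^2(\kappa_0\bar\Delta))$ queries. Since $\epsilon\le cb/\log\kappa_0$, that is less than half of the cited lower bound. Hence $T=\Omega(\sqrt{\kappa_0}\,l_0\Delta\epsilon^{-2})$. ∎

## E PROOF OF THEOREM 4.5

In this appendix $L=l_0$, $\kappa=\kappa_0$, $\gamma=\sqrt{\bar\rho\epsilon}$ and $R=\sqrt{\epsilon/\bar\rho}$. The condition on $\epsilon$ gives
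$$\gamma\le cL,\qquad\epsilon\le LR\le cb/\kappa.$$

Choose $g_*\in g_04^{\mathbb Z}\cap(b/512,b/128]$. If $g_0<g_*/4$, raise it to $g_*/4$. This preserves admissibility and $\mathcal P\le2\Delta$. Run LP without its stopping rule, and replace each iteration at level $g_*/4$ by the step below. Calls to Prox within that step use level $g_*$ and accuracy $\zeta=c(\epsilon/(\kappa b))^2$.

**The local envelope.** Let $(z,y)$ be $g_*/4$-admissible. For $\|z'-z\|\le R$, the point $(z',y)$ is $g_*$-admissible, so Lemma 4.6 defines $u^+(z')$ and $\Psi(z')$. The optimizers in Appendix B.1 are unique and hence continuous in $z'$.

Let $E=(I,0)^\top$ and $A=\nabla^2f(u^+)+2LEE^\top$. If $A(h_x,h_y)=(h,0)$, then $L\|h_x\|^2+\mu\|h_y\|^2\le\langle h,h_x\rangle$. So $A$ is invertible, $\|A^{-1}E\|\le\sqrt\kappa/L$, and $0\preceq E^\top A^{-1}E\preceq I/L$.

By the implicit function theorem, $u^+$ has derivative $2LA^{-1}E$ and is $2\sqrt\kappa$-Lipschitz. Moreover,
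$$\nabla\Psi=\nabla\Phi(x^+),\qquad\nabla^2\Psi=2LI-4L^2E^\top A^{-1}E=2LI-4L^2(\nabla^2\Phi(x^+)+2LI)^{-1}\preceq\nabla^2\Phi(x^+).\tag{15}$$
The identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$ shows that $\nabla^2\Psi$ is $\bar\rho$-Lipschitz on the ball. This is the computation of Zhou et al. (2026), carried out locally.

**A model built from gradients.** One call to Prox gives $\hat u$ and $p=2L(z-\hat x)$ with $\|p-\nabla\Psi(z)\|\le\epsilon$. Evaluating $A$ at $\hat u$ changes $2LI-4L^2E^\top A^{-1}E$ by at most $\gamma/2$.

With derivatives taken at $\hat u$, put $Z=(\nabla^2_{xx}f+2LI)^{-1}$ and $B=\nabla^2_{xy}f$. Then
$$E^\top A^{-1}E=Z-ZB\,(-\nabla^2_{yy}f+B^\top ZB)^{-1}B^\top Z.$$
The two inverted matrices have spectra in $[L,3L]$ and $[\mu,2L]$. Replace the first inverse by a truncated Neumann series of degree $\mathcal O(\log(b/\epsilon))$. Replace the second by a Chebyshev approximation of degree $\mathcal O(\sqrt\kappa\log(b/\epsilon))$. This defines a symmetric matrix $H$ with $\|H-\nabla^2\Psi(z)\|\le\gamma$ and $\|H\|\le3L$.

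One product with $H$ uses $\mathcal O(\sqrt\kappa\log^2(b/\epsilon))$ products with $\nabla^2f(\hat u)$, each obtained from a difference of gradients. We apply only fixed polynomials in $H$. Shrinking the difference step therefore makes the resulting errors arbitrarily small at no extra query cost.

Since $\gamma R=\bar\rho R^2=\epsilon$, every $s$ with $\|s\|\le R$ satisfies
$$\Psi(z+s)-\Psi(z)\le p^\top s+\tfrac12s^\top Hs+2\epsilon R.\tag{16}$$

**Negative curvature.** Let $\delta'=\delta\epsilon R/(5\Delta)$. Apply the degree-$k$ Chebyshev polynomial of the interval $[-10\gamma,3L]$, evaluated at $H$, to a uniformly random unit vector. Normalize the result to obtain $e$.

The polynomial has modulus at most $1$ on that interval, and at least $\frac12\exp(ck\sqrt{\gamma/L})$ below $-16\gamma$. With probability at least $1-\delta'$, the random vector has overlap at least $c\delta'/\sqrt n$ with a bottom eigenvector of $H$. Take $k=\mathcal O(\sqrt{L/\gamma}\log(nL/(\gamma\delta')))$. On that event, if $\lambda_{\min}(H)\le-16\gamma$, then $e$ has squared weight at most $\gamma/(2L)$ on the interval, and so $e^\top He\le-8\gamma$.

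If the computed quotient is at most $-7\gamma$, take $s=\pm Re$ with $p^\top s\le0$. By (16), $\Psi$ falls by at least $\epsilon R$.

**Regularized step.** Otherwise $H\succeq-16\gamma I$, outside the failure event. A Chebyshev approximation of degree $\mathcal O(\sqrt{L/\gamma}\log(b/\epsilon))$ gives $s_0$ with $\|(H+32\gamma I)s_0+p\|\le\epsilon$.

- If $\|s_0\|>R$, take $s=Rs_0/\|s_0\|$. Then $p^\top s+\frac12s^\top Hs\le\epsilon R-16\gamma R^2$, and $\Psi$ again falls by at least $\epsilon R$.
- If $\|s_0\|\le R$, then $\|\nabla\Psi(z+s_0)\|\le36\epsilon$ and $\nabla^2\Psi(z+s_0)\succeq-18\gamma I$. By (15), the same bounds hold for $\Phi$ at $x^+(z+s_0)$. Call Prox at $(z+s_0,y)$ and output $\hat x$.

Within distance $g_*/(\kappa L)$ of $x^+$, the map $y^*$ is $\kappa$-Lipschitz. There $\nabla\Phi$ is $2\kappa L$-Lipschitz, and the Schur complement $\nabla^2\Phi$ is $\mathcal O(\kappa^3\rho)$-Lipschitz. By the choice of $\zeta$, the output is $(C\epsilon,C\gamma)$-second-order stationary. Running the method with a smaller constant multiple of $\epsilon$ gives the stated tolerances.

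**Total cost.** When $\Psi$ falls, perform one LP iteration from $(z+s,y)$ at level $g_*$ with accuracy $\zeta$. Lemma 4.6 gives
$$\Phi(\hat x)\le\Phi(z)-\frac{\epsilon R}2-\frac{\|\nabla\Phi(x^+)\|^2}{4L}.$$
The next level is either $g_*/4$ again or $4g_*$. In the latter case the last term is at least $g_*^2/(100L)$, which exceeds $c_0\mathcal E(128g_*)$. In both cases $\mathcal P$ falls by at least $\epsilon R/2$.

There are therefore at most $4\Delta/(\epsilon R)+1\le5\Delta/(\epsilon R)$ such steps, and all succeed with probability at least $1-\delta$. Each costs
$$\mathcal O\Big(\sqrt{\kappa L/\gamma}\,\log^2\frac b\epsilon\,\log\frac{nL\Delta}{\delta\epsilon^2}\Big)$$
queries. Multiplying gives the first term of the theorem. All other iterations have $128g>b/4$, so by Appendix B.2 they cost $\mathcal O(\Delta W(b/4))$ in total. ∎
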